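# Attainable Regret Tails on the Logarithmic Scale: An Arm-by-Arm Characterization for Bandits with a Known Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp results on the regret tail of asymptotically optimal bandit algorithms concern deviations far above the mean regret. We study deviations of the same order as the mean. With $K$ arms and a known horizon $T$, how unlikely can an algorithm make the event that arm $a$ is pulled more than $c\log T$ times?

We give a necessary and sufficient condition for one algorithm to satisfy, asymptotically, a prescribed family of bounds $\mathbb P_{\boldsymbol\nu}(N_a(T)>c\log T)\le T^{-s}$. The family may involve arbitrary reward distributions and need only be $\sigma$-compact. It can be satisfied exactly when every $K$ of its members can, and for $K$ members the condition is a Rényi-divergence inequality. A second criterion decides whether the algorithm can also be asymptotically optimal in expectation. It applies to regular reward classes, including the bounded, finitely supported, moment-bounded and unit-variance Gaussian classes.

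From this we obtain the best tail exponent of optimal algorithms for every $c$, at every instance whose means are distinct and below the supremum of the means in the class. For bounded, finitely supported and moment-bounded rewards, probability $1/T$ is a threshold. Horizon-tuned $\mathrm{KL}_{\inf}$-UCB attains the best exponent at all these instances down to that level, and no optimal algorithm does so down to $T^{-s}$ for any $s>1$. For unit-variance Gaussian rewards, one algorithm attains it at all levels.

## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and receives a reward from that arm's unknown distribution. Its regret is a weighted sum of the pull counts $N_a(T)$ of the suboptimal arms. Lai and Robbins (1985) and Burnetas and Katehakis (1996) determined how small the expectations of these counts can be. They are of order $\log T$, with an explicit constant, and an algorithm that attains this constant is called asymptotically optimal.

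The corresponding theory for tail probabilities is much less complete. Fan and Glynn (2024) proved that optimal algorithms have power-law tails, in the sense of a lower bound on $\mathbb P(N_a(T)>x)$ for $x\in[\log^{1+\gamma}T,(1-\gamma)T]$. Panda and Agrawal (2026) proved upper bounds on the same range for $\mathrm{KL}_{\inf}$-UCB with nonparametric rewards. Their bounds are tight for finitely supported rewards and under a condition called discrimination equivalence.

This range excludes the event that the regret is twice its mean, or any other fixed multiple of it. Fan and Glynn explicitly leave the $\log T$ scale for future work. On that scale it matters whether the horizon is known. When the Fan–Glynn exponent is finite, their bound implies that an optimal algorithm which ignores $T$ makes such events only polylogarithmically unlikely. An algorithm that uses $T$ can make them polynomially unlikely (Audibert et al., 2009; Salomon and Audibert, 2011; Simchi-Levi et al., 2023). To our knowledge, the best exponent has not been identified. Nor is it known whether improving the exponent at one instance must worsen it at another. We therefore ask:

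> *Which tail exponents, across all instances, arms and thresholds $c\log T$, can a single algorithm attain, and which of them are compatible with optimal expected regret?*

We answer this question for algorithms that know the horizon. As in the work of Fan and Glynn and of Panda and Agrawal, tails are described one arm at a time. With two arms, this is the tail of the regret itself.

- **All attainable tails.** A $\sigma$-compact family of tail requirements can be met if and only if no single configuration of data rules out every arm (Theorem 3.2). No reward model is assumed, so structured and heavy-tailed instances are covered.

- **Tails compatible with optimality.** For regular reward classes, asymptotic optimality adds exactly two further ways to rule out an arm (Theorem 3.5).

- **The best exponent.** For regular classes and instances with distinct, non-maximal means, we find the best exponent of an optimal algorithm at every threshold (Theorem 4.1). For bounded, finitely supported and moment-bounded rewards, it increases to the Fan–Glynn exponent as $c\to\infty$ (Corollary 4.2).

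- **A threshold at probability $1/T$.** For those three classes, horizon-tuned $\mathrm{KL}_{\inf}$-UCB attains the best exponent wherever it is at most $1$ (Theorem 5.1). No optimal algorithm extends this guarantee beyond $1$ (Theorem 5.2). The unit-variance Gaussian class, which is discrimination equivalent, has no such obstruction (Corollary 5.3).

**Organization:** Section 2 fixes notation and Section 3 states the two criteria. Section 4 computes the best exponent at one instance, and Section 5 asks whether one algorithm attains it everywhere. Proofs are in Appendix A, and related work is discussed in Appendix B.

## 2 Preliminaries

### 2.1 Multi-arm Bandit Setup

Let $\mathcal P$ be the set of probability measures on $\mathbb R$ with the weak topology, and write $m(\nu)$ for the mean of $\nu$ when it exists. An *instance* is a vector $\boldsymbol\nu\in\mathcal P^K$, where $K\ge2$. Arm $a$ carries an i.i.d. sequence of rewards with law $\nu_a$, independently of the other arms. Its $k$-th pull reveals the $k$-th term.

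An *algorithm* $\pi$ specifies a possibly randomized policy for each horizon $T$. We write $N_a(T)$ for the number of pulls of arm $a$, and set $L=\log T$. When means exist, $\mu_a=m(\nu_a)$ and $\mu^*=\max_a\mu_a$, and the regret is $\sum_a(\mu^*-\mu_a)N_a(T)$. We use the conventions $\inf\emptyset=\infty$ and $\infty\cdot0=0$.

**Definition 2.1.** A *requirement* is a tuple $(\boldsymbol\nu,a,c,s)\in\mathcal P^K\times[K]\times(0,\infty)^2$. An algorithm *meets* it if, for every $c'>c$,
$$
\mathbb P_{\boldsymbol\nu}\big(N_a(T)>c'L\big)\le e^{-sL}\qquad\text{for all large }T .
$$
A *specification* $\mathcal S$ is a set of requirements. An algorithm meets $\mathcal S$ if it meets each member.

The *tail exponent* of $\pi$ is
$$
E_\pi(\boldsymbol\nu,a,c)=\lim_{c'\downarrow c}\ \liminf_{T\to\infty}\ \frac{-\log\mathbb P_{\boldsymbol\nu}(N_a(T)>c'L)}{L}.
$$
Thus $\pi$ meets $(\boldsymbol\nu,a,c,s)$ when $s<E_\pi(\boldsymbol\nu,a,c)$, and fails to meet it when $s>E_\pi(\boldsymbol\nu,a,c)$.

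We consider $\sigma$-compact specifications, that is, countable unions of compact ones. Every countable specification qualifies. So does $\{(\boldsymbol\nu,a,c,s):\boldsymbol\nu\in\mathcal V,\ s<f(\boldsymbol\nu,a,c)\}$, whenever $\mathcal V$ is $\sigma$-compact and $f$ is upper or lower semicontinuous. For example, the set of all instances with finite means is $\sigma$-compact.

### 2.2 Distribution Class $\mathcal L$

A reward model is needed only to define optimality. Let $\mathcal L\subset\mathcal P$ consist of laws with finite mean, and let $\bar m=\sup_{\kappa\in\mathcal L}m(\kappa)$. For $\eta\in\mathcal P$, define
$$
\mathrm{KL}_{\inf}(\eta,u)=\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L,\ m(\kappa)>u\}.
$$

**Definition 2.2.** An algorithm is *optimal* for $\mathcal L$ if, for every $\boldsymbol\nu\in\mathcal L^K$ and every suboptimal arm $a$,
$$
\limsup_{T\to\infty}\frac{\mathbb E_{\boldsymbol\nu}[N_a(T)]}{L}\le\frac1{\mathrm{KL}_{\inf}(\nu_a,\mu^*)} .
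$$

**Definition 2.3.** The class $\mathcal L$ is *regular* if:

1. it is $\sigma$-compact and $m$ is continuous on it;
2. $\mathrm{KL}_{\inf}$ is lower semicontinuous on $\mathcal L\times(-\infty,\bar m)$;
3. $\mathrm{KL}_{\inf}(\nu,u)>0$ for all $\nu\in\mathcal L$ and $u>m(\nu)$.

For a regular class,
$$
\mathrm{KL}_{\inf}(\eta,u)=0\qquad\text{if }\eta\in\mathcal L,\ u\le m(\eta),\ u<\bar m. \tag{1}
$$
This is immediate when $u<m(\eta)$, and follows by lower semicontinuity when $u=m(\eta)$.

We call the following classes *standard*:
$$
\mathcal L_{\mathcal X}=\{\nu:\nu(\mathcal X)=1\},\qquad
\mathcal L_{B,\varepsilon}=\{\nu:\mathbb E_\nu|X|^{1+\varepsilon}\le B\}.
$$
Here $\mathcal X\subset\mathbb R$ is compact with at least two points, and $B,\varepsilon>0$. They cover the bounded, finitely supported and moment-bounded models of Panda and Agrawal (2026). The standard classes and the unit-variance Gaussian class are regular (Appendix A.1).

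## 3 Regret Tail Characterization

### 3.1 Arbitrary Algorithms

A *configuration* is a pair $(\boldsymbol\eta,n)\in\mathcal P^K\times(0,\infty]^K$. It represents data in which each arm $b$ has produced $n_bL$ rewards that look like samples from $\eta_b$. Its *cost* under an instance $\boldsymbol\nu$ is
$$
D(\boldsymbol\eta,n;\boldsymbol\nu)=\sum_{b=1}^K n_b\,\mathrm{KL}(\eta_b,\nu_b).
$$

**Definition 3.1.** Arm $a$ is *blocked by $\mathcal S$* at $(\boldsymbol\eta,n)$ if some $(\boldsymbol\nu,a,c,s)\in\mathcal S$ has $c\le n_a$ and $D(\boldsymbol\eta,n;\boldsymbol\nu)<s$.

In words, these data are too likely under $\boldsymbol\nu$ for the algorithm to go on pulling $a$.

For laws $\kappa^1,\dots,\kappa^K$ with densities $f^1,\dots,f^K$ with respect to a common measure $\varrho$, and for a probability vector $w$, define the Rényi-type divergence
$$
\mathsf R_w(\kappa^1,\dots,\kappa^K)=-\log\int_{\{\min_af^a>0\}}\prod_{a}(f^a)^{w_a}\,d\varrho .
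$$

**Theorem 3.2.** *For a $\sigma$-compact specification $\mathcal S$, the following are equivalent.*

(i) *Some algorithm meets $\mathcal S$.*

(ii) *There is no configuration at which every arm is blocked by $\mathcal S$.*

(iii) *For every choice of requirements $(\boldsymbol\nu^a,a,c_a,s_a)\in\mathcal S$, one for each arm $a$, some probability vector $w$ satisfies*
$$
\sum_a w_as_a\le\sum_b c_b\,\mathsf R_w(\nu_b^1,\dots,\nu_b^K).
$$

*The algorithm in (i) can be taken deterministic. The equivalence also holds when $L=\log T$ is replaced by any $L_T\to\infty$ with $L_T=o(T)$.*

In particular, $\mathcal S$ can be met as soon as every subset of $K$ requirements can.

*Proof Outline:* Give each arm a quota of pulls and record which arm exceeds its quota first. This depends only on the rewards within the quotas. Hence an adaptive algorithm defines a fixed-sample test for every vector of quotas, and the errors of that test are bounded by the algorithm's tail probabilities. A change of measure gives (ii). Conversely, (ii) provides a good fixed-sample test for every vector of sample sizes. The algorithm runs the test for its current counts and pulls the selected arm for one more batch. See Appendix A.2.

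**Example 3.3.** Take two unit-variance Gaussian arms. Impose a requirement on arm 1 at the mean vector $x$, and one on arm 2 at the mean vector $y$. Since $\mathsf R_w(N(x_b,1),N(y_b,1))=w_1w_2(x_b-y_b)^2/2$, both can be met exactly when
$$
\big(\sqrt{s_1}+\sqrt{s_2}\big)^2\le\tfrac12c_1(x_1-y_1)^2+\tfrac12c_2(x_2-y_2)^2 .
$$

### 3.2 Asymptotically Optimal Algorithms

**Definition 3.4.** Arm $a$ is *blocked by optimality* at $(\boldsymbol\eta,n)$ if one of the following holds.

- **(B1)** $\boldsymbol\eta\in\mathcal L^K$, arm $a$ is suboptimal in $\boldsymbol\eta$, and $n_a\mathrm{KL}_{\inf}(\eta_a,\max_bm(\eta_b))>1$.
- **(B2)** $n_a=\infty$, and $D(\boldsymbol\eta,n;\boldsymbol\nu')<1$ for some $\boldsymbol\nu'\in\mathcal L^K$ in which $a$ is suboptimal.

Under (B1), the arm has used up its Lai–Robbins allowance. Under (B2), committing to the arm would cause linear regret with probability much larger than $1/T$.

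**Theorem 3.5.** *Let $\mathcal L$ be regular and let $\mathcal S$ be a $\sigma$-compact specification. Some algorithm that is optimal for $\mathcal L$ meets $\mathcal S$ if and only if there is no configuration at which every arm is blocked, either by $\mathcal S$ or by optimality.*

The instances in $\mathcal S$ need not belong to $\mathcal L^K$. Again, it suffices to check subsets of at most $K$ requirements. The proof is in Appendix A.3.

## 4 The Best Tail Exponent of an Optimal Algorithm

Let $\mathcal L$ be regular. Call $\boldsymbol\nu\in\mathcal L^K$ *nondegenerate* if its means are distinct and smaller than $\bar m$. Fix such an instance, and label the arms so that $\mu_1>\dots>\mu_K$.

Two costs enter the answer. The first is the cost of making arm $i$ look good enough that $cL$ samples cannot exclude a mean above $u$:
$$
H_i(u,c)=\inf\big\{c\,\mathrm{KL}(\eta,\nu_i):\eta\in\mathcal P,\ c\,\mathrm{KL}_{\inf}(\eta,u)<1\big\}.
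$$
The second is the cost of having every arm with mean above $u$ dismissed against a leader of mean $u$:
$$
\Theta(u)=\sum_{j:\,\mu_j>u}\theta_j(u),\qquad
\theta_j(u)=\inf_{\substack{\eta\in\mathcal L:\ m(\eta)<u\\ \mathrm{KL}(\eta,\nu_j)<\infty}}\frac{\mathrm{KL}(\eta,\nu_j)}{\mathrm{KL}_{\inf}(\eta,u)} .
$$
Each $\theta_j$ is nonincreasing and at least $1$. The value $\Theta(\mu_i)$ is the Fan–Glynn exponent of arm $i$.

For $i\ge2$, let $\mathcal A_i(c)$ be the set of pairs $(\eta,u)\in\mathcal L\times[\mu_i,\mu_1)$ such that
$$
c\,\mathrm{KL}_{\inf}(\eta,u)<1\qquad\text{and}\qquad u\in\{m(\eta)\}\cup\{\mu_\ell:1<\ell<i\}.
$$
Define
$$
I(\boldsymbol\nu,i,c)=\min\Big\{H_i(\mu_1,c),\ \inf_{(\eta,u)\in\mathcal A_i(c)}\big[c\,\mathrm{KL}(\eta,\nu_i)+\Theta(u)\big]\Big\}. \tag{2}
$$
The formula compares three scenarios. The apparent leader may be the best arm, an intermediate arm showing its true mean, or arm $i$ itself showing a possibly inflated mean.

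The function $I$ is nondecreasing in $c$. Since $\Theta(u)\ge1$ for $u<\mu_1$, and $(\nu_i,\mu_i)\in\mathcal A_i(c)$ by (1),
$$
\min\{1,H_i(\mu_1,c)\}\le I(\boldsymbol\nu,i,c)\le\Theta(\mu_i). \tag{3}
$$

**Theorem 4.1.** *Let $\mathcal L$ be regular and $\boldsymbol\nu$ nondegenerate. Every optimal algorithm satisfies*
$$
E_\pi(\boldsymbol\nu,i,c)\le I(\boldsymbol\nu,i,c)\qquad\text{for all }i\ge2,\ c>0 .
$$
*There is an optimal algorithm, depending on $\boldsymbol\nu$, for which equality holds for all $i\ge2$ and all $c>0$.*

The attaining algorithm has its tail tuned to $\boldsymbol\nu$, but its expected regret is optimal on all of $\mathcal L^K$.

**Corollary 4.2.** *For a standard class and a nondegenerate instance, $I(\boldsymbol\nu,i,c)\uparrow\Theta(\mu_i)$ as $c\to\infty$.*

Both results are proved in Appendix A.4.

## 5 One Algorithm for All Instances

We now ask whether the dependence on $\boldsymbol\nu$ in Theorem 4.1 can be removed. Let $\hat\nu_{a,k}$ be the empirical law of the first $k$ rewards of arm $a$, and let $g(k)=1+2\log(1+k)$. *Horizon-tuned $\mathrm{KL}_{\inf}$-UCB* pulls each arm once. It then always pulls an arm whose index, evaluated at its current pull count $k$, is largest:
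$$
U_a(k)=\max\{m(\kappa):\kappa\in\mathcal L,\ k\,\mathrm{KL}(\hat\nu_{a,k},\kappa)\le L+g(k)\}.
$$
The index is $-\infty$ if this set is empty. This is the algorithm of Agrawal et al. (2021) with the time-dependent part of its threshold replaced by $\log T$.

**Theorem 5.1.** *For a standard class, horizon-tuned $\mathrm{KL}_{\inf}$-UCB is optimal. At every nondegenerate instance, for all $i\ge2$ and $c>0$,*
$$
E_\pi(\boldsymbol\nu,i,c)\ \ge\ \min_{1\le\ell\le i}\{\ell-1+H_i(\mu_\ell,c)\}\ \ge\ \min\{1,I(\boldsymbol\nu,i,c)\}.
$$

The cap at $1$ cannot be raised by any optimal algorithm.

**Theorem 5.2.** *Let $\mathcal L$ be standard, $K\ge2$ and $\delta\in(0,1)$. There are nondegenerate instances $\boldsymbol\lambda$ and $\boldsymbol\nu$, whose second-best arms are $1$ and $2$ respectively, and constants $c_1,c_2,\beta>0$, such that*
$$
1<I(\boldsymbol\lambda,1,c_1)<1+\delta,\qquad I(\boldsymbol\nu,2,c_2)\ge1,
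$$
*and every optimal algorithm satisfies*
$$
E_\pi(\boldsymbol\lambda,1,c_1)\le I(\boldsymbol\lambda,1,c_1)-\beta
\qquad\text{or}\qquad
E_\pi(\boldsymbol\nu,2,c_2)\le\delta .
$$
*Consequently, for no $s>1$ does an optimal algorithm have $E_\pi\ge\min\{s,I\}$ at all nondegenerate instances, suboptimal arms and thresholds.*

So attaining an exponent just above $1$ at one instance can force the exponent at another from at least $1$ down to nearly $0$. Together with Theorem 5.1, this also shows that horizon-tuned $\mathrm{KL}_{\inf}$-UCB has a strictly suboptimal tail at $\boldsymbol\lambda$.

**Corollary 5.3.** *For unit-variance Gaussian rewards and instances with distinct means,*
$$
I(\boldsymbol\nu,i,c)=\min_{1\le\ell\le i}\Big\{\ell-1+\big(\sqrt{c/2}\,(\mu_\ell-\mu_i)-1\big)_+^2\Big\}.
$$
*The algorithm with index $m(\hat\nu_{a,k})+\sqrt{2(L+g(k))/k}$ is optimal and attains this exponent at all such instances, for all $i\ge2$ and $c>0$.*

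With two Gaussian arms, the best exponent for exceeding $\rho>1$ times the Lai–Robbins regret is therefore $\min\{1,(\sqrt\rho-1)^2\}$. It stops improving at $\rho=4$. The proofs for this section are in Appendices A.5 and A.6.

## 6 Conclusion, Limitations and Future Works

For a known horizon, the attainable tails of the pull counts on the $\log T$ scale are described by a condition involving only $K$ requirements at a time. For regular classes, the condition extends to optimal algorithms and determines their best exponent at nondegenerate instances. For the standard classes, one algorithm is best at all these instances down to probability $1/T$, and below that level the designer must choose between instances.

The results have three limitations. First, with three or more arms they concern each pull count separately, so they locate the tail of the total regret only up to a factor $K-1$ in the threshold. Second, they are asymptotic. Third, the algorithms of Theorems 3.2, 3.5 and 4.1 come from compactness arguments, and we make no claim about their computational cost. Criteria for joint tails and for algorithms that do not know the horizon are natural next problems.

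## References

- Agrawal, S., Juneja, S., and Koolen, W. M. (2021). Regret minimization in heavy-tailed bandits. *COLT*. arXiv:2102.03734.
- *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values* (2026). arXiv:2612.15875.
- Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- Burnetas, A. N., and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17.
- Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics* 41.
- Dembo, A., and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Fan, K., Glicksberg, I., and Hoffman, A. J. (1957). Systems of inequalities involving convex functions. *Proceedings of the AMS* 8.
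- Fan, L., and Glynn, P. W. (2024). The fragility of optimized bandit algorithms. *Operations Research*. arXiv:2109.13595.
- Gupta, P., Sethi, A., and Agrawal, S. (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics* 36.
- Lai, T. L., and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- Lee, H., and Oh, M. (2026). Unified framework of distributional regret in multi-armed bandits and reinforcement learning. *COLT*. arXiv:2605.05102.
- Panda, S., and Agrawal, S. (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
- Posner, E. C. (1975). Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory* 21.
- Salomon, A., and Audibert, J.-Y. (2011). Robustness of anytime bandit policies. arXiv:1107.4506.
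- Simchi-Levi, D., Zheng, Z., and Zhu, F. (2023). Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Tuncel, E. (2005). On error exponents in hypothesis testing. *IEEE Transactions on Information Theory* 51.
- Zeitouni, O., and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Transactions on Information Theory* 37.

## A Appendix

We use four standard facts.

- **(F1)** $\mathrm{KL}$ is jointly lower semicontinuous on $\mathcal P^2$ (Posner, 1975).
- **(F2)** If $(\kappa_r)$ is tight and $\mathrm{KL}(\eta_r,\kappa_r)$ is bounded, then $(\eta_r)$ is tight. This follows from $\eta(A)\log(1/\kappa(A))\le\mathrm{KL}(\eta,\kappa)+\log2$.
- **(F3)** The empirical law of $k$ i.i.d. samples from a law $\kappa$ on $q$ points takes at most $(k+1)^q$ values. It equals $\eta$ with probability at most $e^{-k\mathrm{KL}(\eta,\kappa)}$ (Dembo and Zeitouni, 1998, §2.1).
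- **(F4)** For closed $\Gamma\subset\mathcal P$, the empirical law of $k$ i.i.d. samples from $\nu$ satisfies $\limsup_k k^{-1}\log\mathbb P(\hat\nu_k\in\Gamma)\le-\inf_{\eta\in\Gamma}\mathrm{KL}(\eta,\nu)$ (Sanov's theorem; Dembo and Zeitouni, 1998, §6.2).

### A.1 Examples of Regular Classes

For the unit-variance Gaussian class, $\mathrm{KL}_{\inf}(N(x,1),u)=(u-x)_+^2/2$, and regularity is immediate.

A standard class is convex and compact, and $m$ is continuous on it by uniform integrability. Its only member with mean $\bar m$ is the point mass $\delta_{\bar m}$.

Let $\mathrm{KL}^{\ge}_{\inf}$ be defined with the constraint $m(\kappa)\ge u$. By compactness and (F1), it is lower semicontinuous on $\mathcal P\times\mathbb R$, and it is positive when $\eta\in\mathcal L$ and $u>m(\eta)$. Replacing $\kappa$ by $(1-t)\kappa+t\delta_{\bar m}$ increases $\mathrm{KL}(\eta,\kappa)$ by at most $-\log(1-t)$. Hence, for $\eta\in\mathcal P$ and $u\le u'<\bar m$,
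$$
\mathrm{KL}_{\inf}(\eta,u)=\mathrm{KL}^{\ge}_{\inf}(\eta,u),\qquad
\mathrm{KL}_{\inf}(\eta,u')\le\mathrm{KL}_{\inf}(\eta,u)+\log\frac{\bar m-u}{\bar m-u'}. \tag{4}
$$
So standard classes are regular, and for them $\mathrm{KL}_{\inf}$ is lower semicontinuous on all of $\mathcal P\times(-\infty,\bar m)$.

### A.2 Proof of Theorem 3.2

This subsection uses only $L\to\infty$ and $L=o(T)$.

**Lemma A.1.** *Let $D(\boldsymbol\eta,n;\boldsymbol\nu)<s$. For each $T$, let $F$ be an event determined by the algorithm's internal randomness and the first $\lfloor n_bL\rfloor$ rewards of each arm $b$ (all its rewards if $n_b=\infty$). If $\mathbb P_{\boldsymbol\nu}(F)\le e^{-sL}$ for all large $T$, then $\mathbb P_{\boldsymbol\eta}(F)\to0$.*

*Proof.* The cost $D$ is finite, so $\eta_b=\nu_b$ whenever $n_b=\infty$. Let $Z$ be the log-likelihood ratio of $\boldsymbol\eta$ to $\boldsymbol\nu$ on the listed rewards of the other arms. By the law of large numbers, $Z/L\to D$ in $\mathbb P_{\boldsymbol\eta}$-probability. For $s'\in(D,s)$,
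$$
\mathbb P_{\boldsymbol\eta}(F)\le\mathbb P_{\boldsymbol\eta}(Z>s'L)+e^{s'L}\,\mathbb P_{\boldsymbol\nu}(F)\to0 .\qquad\square
$$

**Exit events.** Fix a configuration $(\boldsymbol\eta,n)$ and $t>0$. Give arm $b$ the quota
$$
\tau_b=\begin{cases}\lfloor(1+t)n_bL\rfloor,&n_b<\infty,\\ \lfloor T/(2K)\rfloor,&n_b=\infty.\end{cases}
$$
Let $F_a$ be the event that $a$ is the first arm to be pulled more often than its quota. For large $T$ we have $\sum_b\tau_b<T$, so
$$
\sum_a\mathbb P_{\boldsymbol\eta}(F_a)=1. \tag{5}
$$
Each $F_a$ is contained in $\{N_a(T)>\tau_a\}$. It is determined by the internal randomness and the rewards within the quotas, because no other reward has been seen when the first excess pull is chosen.

**(i) implies (ii).** Suppose the algorithm meets $\mathcal S$ and arm $a$ is blocked at $(\boldsymbol\eta,n)$ by $(\boldsymbol\nu,a,c,s)$. Take $t$ so small that $(1+t)D(\boldsymbol\eta,n;\boldsymbol\nu)<s$. For large $T$ we have $F_a\subset\{N_a(T)>(1+t)cL\}$, and hence $\mathbb P_{\boldsymbol\nu}(F_a)\le e^{-sL}$. Lemma A.1, applied to $(\boldsymbol\eta,(1+t)n)$, gives
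$$
\mathbb P_{\boldsymbol\eta}(F_a)\to0\qquad\text{for all sufficiently small }t. \tag{6}
$$
By (5), this cannot hold for every arm.

**(ii) is equivalent to (iii).** Call $K$ requirements $(\boldsymbol\nu^a,a,c_a,s_a)$, one for each arm, a *conflict* if some $\boldsymbol\eta\in\mathcal P^K$ satisfies
$$
\sum_bc_b\,\mathrm{KL}(\eta_b,\nu^a_b)<s_a\qquad\text{for all }a. \tag{7}
$$
Lowering each $n_b$ to $c_b$ can only lower costs. So (ii) says exactly that $\mathcal S$ contains no conflict.

Fix $K$ such requirements. Let $f_b^a$ be the density of $\nu_b^a$ with respect to $\varrho_b=K^{-1}\sum_a\nu_b^a$, and let $W_b=\{\min_af_b^a>0\}$. If some $W_b$ is $\varrho_b$-null, no law is absolutely continuous with respect to all the $\nu_b^a$. Then (7) is impossible, and the right side in (iii) is infinite.

Otherwise, let $\gamma_{b,w}$ be the law with density proportional to $\mathbf 1_{W_b}\prod_a(f_b^a)^{w_a}$. Let $C$ be the convex set of $\boldsymbol\eta$ for which all $\mathrm{KL}(\eta_b,\nu_b^a)$ are finite. On $C$,
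$$
\sum_aw_a\mathrm{KL}(\eta_b,\nu_b^a)=\mathrm{KL}(\eta_b,\gamma_{b,w})+\mathsf R_w(\nu_b^1,\dots,\nu_b^K).
$$
Take $\eta_b$ to be $\gamma_{b,w}$ conditioned on $\{\min_af_b^a\ge1/r\}$ and let $r\to\infty$. This shows that $C\neq\emptyset$ and that the infimum of the left side over $C$ is $\mathsf R_w(\nu_b^1,\dots,\nu_b^K)$.

Finitely many real convex functions on a nonempty convex set are nowhere all negative if and only if some convex combination of them is nonnegative everywhere (Fan, Glicksberg and Hoffman, 1957). Applied to the differences of the two sides of (7), this shows that the requirements are not a conflict exactly when the inequality in (iii) holds for some $w$.

**(ii) implies (i).** We first treat compact specifications, with a bound that is uniform over the requirements.

**Lemma A.2.** *Let $\mathcal S$ be compact and contain no conflict, and let $\delta\in(0,1)$. There are a deterministic algorithm and a $T_0$ such that, for all $T\ge T_0$ and all $(\boldsymbol\nu,a,c,s)\in\mathcal S$,*
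$$
\mathbb P_{\boldsymbol\nu}\big(N_a(T)>(1+\delta)cL\big)\le e^{-sL}.
$$

*Proof.* We may assume $\mathcal S\ne\emptyset$. Let $c_->0$ be its smallest threshold and put $h=\delta c_-/3$. Choose an integer $J$ with $hJ\ge(1+\delta/3)c$ for every threshold $c$ in $\mathcal S$. A requirement $(\boldsymbol\nu,a,c,s)\in\mathcal S$ is *due* at $j\in[J]^K$ if $hj_a\ge(1+\delta/3)c$.

Let $\Pi_d$ round a real number to a nearest point of the grid $\{k/d:k\in\mathbb Z,\ |k|\le d^2\}$. Write $\Pi_d\nu$ for the image of a law $\nu$.

*Step 1: a test for each $j$.* We claim that for each $j\in[J]^K$ there is a $d=d(j)$ with the following property. For every vector $\boldsymbol\eta$ of laws on the grid, some arm $a$ satisfies
$$
\sum_bhj_b\,\mathrm{KL}(\eta_b,\Pi_d\nu_b)\ge(1+\delta/6)s
\quad\text{for every requirement }(\boldsymbol\nu,a,c,s)\text{ due at }j. \tag{8}
$$

Suppose not. Then for each $d$ there are a vector $\boldsymbol\eta^d$ and due requirements $(\boldsymbol\nu^{a,d},a,c_a^d,s_a^d)$, one for each arm, that all violate (8). Along a subsequence, these converge to requirements $(\boldsymbol\nu^a,a,c_a,s_a)\in\mathcal S$, which are also due.

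Since $\Pi_d$ converges to the identity uniformly on compact sets, $\Pi_d\nu_b^{a,d}\to\nu_b^a$. By (F2) we may also assume $\boldsymbol\eta^d\to\boldsymbol\eta$. Then (F1) gives, for every $a$,
$$
(1+\delta/3)\sum_bc_b\mathrm{KL}(\eta_b,\nu_b^a)\le\sum_bhj_b\mathrm{KL}(\eta_b,\nu_b^a)\le(1+\delta/6)s_a .
$$
This is a conflict, which proves the claim.

Let $M=\lceil hL\rceil$. The test $\phi_j$ takes the first $j_bM$ rewards of each arm $b$, rounds them by $\Pi_{d(j)}$, and forms their empirical laws $\boldsymbol\eta$. It returns the first arm that satisfies (8).

*Step 2: the algorithm.* Pull each arm $M$ times and set $j=(1,\dots,1)$. While $j\in[J]^K$, pull the arm $a=\phi_j$ a further $M$ times and increase $j_a$ by one. Once some $j_a$ reaches $J+1$, pull that arm in all remaining rounds.

*Step 3: the tail.* Fix $(\boldsymbol\nu,a,c,s)\in\mathcal S$ and let $j^*=\lceil(1+\delta/3)c/h\rceil\le J$. Once $hL\ge J$,
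$$
j^*M\le(1+2\delta/3)cL+J\le(1+\delta)cL .
$$
So $N_a(T)>(1+\delta)cL$ implies $\phi_j=a$ for some $j\in[J]^K$ with $j_a=j^*$. The requirement is due at every such $j$.

Each $\phi_j$ is a function of a fixed set of rewards, whether or not the algorithm visits $j$. Let $q$ be the size of the largest grid used. By (8), (F3), independence of the arms and a union bound,
$$
\mathbb P_{\boldsymbol\nu}\big(N_a(T)>(1+\delta)cL\big)\le J^K(JM+1)^{Kq}\,e^{-(1+\delta/6)sL}.
$$
The prefactor is polynomial in $L$, and $s$ is bounded away from $0$ on $\mathcal S$. The lemma follows. $\square$

Now write $\mathcal S=\bigcup_k\mathcal S_k$ with the $\mathcal S_k$ compact and increasing. Apply Lemma A.2 to $\mathcal S_k$ with $\delta=1/(k+1)$. This gives algorithms $\pi_k$ and horizons $T_k$, which we take strictly increasing. Using $\pi_k$ for horizons $T\in[T_k,T_{k+1})$ meets every requirement of $\mathcal S$. $\square$

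### A.3 Proof of Theorem 3.5

**Necessity.** Let an optimal algorithm meet $\mathcal S$. By (5), it suffices to extend (6) to arms blocked by optimality.

Suppose arm $a$ satisfies (B2) with the instance $\boldsymbol\nu'$. Markov's inequality gives
$$
\mathbb P_{\boldsymbol\nu'}(F_a)\le\mathbb E_{\boldsymbol\nu'}[N_a(T)]/\tau_a=O(L/T).
$$
For small $t$ we have $(1+t)D(\boldsymbol\eta,n;\boldsymbol\nu')<1$, so Lemma A.1 gives (6).

Suppose arm $a$ satisfies (B1). Let $u=\max_bm(\eta_b)$ and $c^*=1/\mathrm{KL}_{\inf}(\eta_a,u)$, so that $c^*<n_a$. For $0<c<c^*$, choose $\kappa\in\mathcal L$ with $m(\kappa)>u$ and $c\,\mathrm{KL}(\eta_a,\kappa)<1$. When $\eta_a$ is replaced by $\kappa$, every other arm is suboptimal, so $\{N_a(T)\le cL\}$ has probability $O(L/T)$ by Markov's inequality.

This event depends on arm $a$ only through its first $\lfloor cL\rfloor$ rewards. Lemma A.1 therefore gives $\mathbb P_{\boldsymbol\eta}(N_a(T)\le cL)\to0$, and so $\mathbb E_{\boldsymbol\eta}(c^*-N_a(T)/L)_+\to0$. Optimality gives $\limsup\mathbb E_{\boldsymbol\eta}[N_a(T)]/L\le c^*$. Together these imply
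$$
\mathbb E_{\boldsymbol\eta}\big(N_a(T)/L-c^*\big)_+\to0 .
$$
Since $n_a>c^*$, (6) follows.

**Sufficiency.** Let $\mathcal O$ be the set of triples $(\boldsymbol\nu,a,c)$ such that $\boldsymbol\nu\in\mathcal L^K$, arm $a$ is suboptimal, and $c\,\mathrm{KL}_{\inf}(\nu_a,\mu^*)>1$. By regularity, the part of $\mathcal O$ with $\mu^*<\bar m$ is open in the $\sigma$-compact metrizable space $\mathcal L^K\times[K]\times(0,\infty)$. The remaining part is $\{\mu_a<\mu^*=\bar m\}$, an intersection of an open and a closed set. So $\mathcal O$ is $\sigma$-compact.

Write $\mathcal O=\bigcup_k\mathcal O_k$ and $\mathcal S=\bigcup_k\mathcal S_k$ as increasing unions of compact sets. Fix $k$ and set $\delta=1/(k+1)$. For an integer $r\ge1$, let $\mathcal S_{k,r}$ be the compact specification with three types of requirements:

1. $(\boldsymbol\nu,a,c,(1-\delta)s)$ for $(\boldsymbol\nu,a,c,s)\in\mathcal S_k$;
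2. $(\boldsymbol\nu,a,c,1/r)$ for $(\boldsymbol\nu,a,c)\in\mathcal O_k$;
3. $(\boldsymbol\nu,a,r,1-\delta)$ for $(\boldsymbol\nu,a,c)\in\mathcal O_k$.

We claim that $\mathcal S_{k,r}$ contains no conflict for some $r$. Otherwise, choose a conflict for each $r$, with a vector $\boldsymbol\eta^r$ satisfying (7). Pass to a subsequence along which each arm's requirement has a fixed type and its underlying element of $\mathcal S_k$ or $\mathcal O_k$ converges. Denote the limiting instances by $\boldsymbol\nu^a$ and the limiting thresholds by $n_a\in(0,\infty]$.

The thresholds are bounded below and the exponents are bounded above. By (F2) we may therefore assume $\boldsymbol\eta^r\to\boldsymbol\eta$. If $n_b=\infty$, the divergences for arm $b$ in (7) tend to $0$, so $\eta_b=\nu_b^a$ for every $a$ by (F1). Applying (F1) to the other arms, $D(\boldsymbol\eta,n;\boldsymbol\nu^a)$ is at most the limit of arm $a$'s exponents. There are three cases.

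- For type 1, the cost is at most $(1-\delta)s<s$, so arm $a$ is blocked by $\mathcal S$.
- For type 2, the cost is $0$, so $\boldsymbol\eta=\boldsymbol\nu^a$. Since $(\boldsymbol\nu^a,a,n_a)\in\mathcal O$, (B1) holds.
- For type 3, $n_a=\infty$ and the cost is below $1$, so (B2) holds.

Every arm is blocked at $(\boldsymbol\eta,n)$, contrary to the hypothesis. This proves the claim.

Fix such an $r=r_k$. Multiplying all thresholds and exponents by $1/(1-\delta)$ creates no conflict, because (7) is homogeneous. Apply Lemma A.2 to the rescaled specification, and put $\rho_k=(1+\delta)/(1-\delta)$. We obtain an algorithm $\pi_k$ and a horizon $T_k$ such that, for $T\ge T_k$,
$$
\begin{aligned}
&\mathbb P_{\boldsymbol\nu}(N_a(T)>\rho_kcL)\le T^{-s}&&\text{on }\mathcal S_k,\\
&\mathbb P_{\boldsymbol\nu}(N_a(T)>\rho_kcL)\le T^{-1/r_k},\quad \mathbb P_{\boldsymbol\nu}(N_a(T)>\rho_kr_kL)\le T^{-1}&&\text{on }\mathcal O_k .
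\end{aligned}
$$
Enlarge the $T_k$ so that they increase strictly and $r_kT_k^{-1/r_k}\le1/k$. Use $\pi_k$ for $T\in[T_k,T_{k+1})$.

Since $\rho_k\to1$, this algorithm meets $\mathcal S$. For $(\boldsymbol\nu,a,c)\in\mathcal O$, all large $k$ and $T\in[T_k,T_{k+1})$,
$$
\mathbb E_{\boldsymbol\nu}[N_a(T)]\le\rho_kcL+\rho_kr_kL\,T^{-1/r_k}+1\le\rho_k(c+1/k)L+1 .
$$
Letting $T\to\infty$ and then $c\downarrow1/\mathrm{KL}_{\inf}(\nu_a,\mu^*)$ proves optimality. $\square$

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

**No optimal algorithm exceeds $I$.** Let $s>I(\boldsymbol\nu,i,c)$. We construct a configuration at which every arm is blocked, either by the requirement $(\boldsymbol\nu,i,c,s)$ or by optimality.

By (2), there is a pair $(\eta_i,u)$ with
$$
c\,\mathrm{KL}_{\inf}(\eta_i,u)<1,\qquad c\,\mathrm{KL}(\eta_i,\nu_i)+\Theta(u)<s,
$$
where either $u=\mu_1$ or $(\eta_i,u)\in\mathcal A_i(c)$. Set $n_i=c$.

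For each $j$ with $\mu_j>u$, choose $\eta_j\in\mathcal L$ with $m(\eta_j)<u$, and choose $n_j>1/\mathrm{KL}_{\inf}(\eta_j,u)$. For every remaining arm $b$, set $\eta_b=\nu_b$ and $n_b=\infty$. By the definition of $\theta_j$, these choices can be made so that $D(\boldsymbol\eta,n;\boldsymbol\nu)<s$. Then:

- Arm $i$ is blocked by the requirement.
- If some $j$ has $\mu_j>u$, then $(\eta_i,u)\in\mathcal A_i(c)$. So $\boldsymbol\eta\in\mathcal L^K$ and some arm of $\boldsymbol\eta$ has mean $u$. Every such $j$ therefore satisfies (B1).
- Choose $\kappa\in\mathcal L$ with $m(\kappa)>u$ and $c\,\mathrm{KL}(\eta_i,\kappa)<1$. Replacing $\eta_i$ by $\kappa$ in $\boldsymbol\eta$ gives an instance $\boldsymbol\nu'$ that verifies (B2) for every remaining arm.

By Theorem 3.5, no optimal algorithm meets the requirement. Hence $E_\pi(\boldsymbol\nu,i,c)\le I(\boldsymbol\nu,i,c)$.

**Some optimal algorithm attains $I$.** Let $\mathcal S$ consist of all $(\boldsymbol\nu,i,c,s)$ with $i\ge2$, with $c,s$ positive rationals, and with $s\le I(\boldsymbol\nu,i,c)$. This set is countable. Since $I$ is nondecreasing in $c$, an algorithm meeting $\mathcal S$ has $E_\pi\ge I$ at all real thresholds.

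By Theorem 3.5, it suffices to derive a contradiction from a configuration $(\boldsymbol\eta,n)$ at which every arm is blocked. Write $D=D(\boldsymbol\eta,n;\boldsymbol\nu)$. If arm $i$ is blocked by $\mathcal S$, then
$$
i\ge2\quad\text{and}\quad D<I(\boldsymbol\nu,i,c)\ \text{ for some finite }c\le n_i. \tag{9}
$$
In that case $D$ is finite, so $\eta_b=\nu_b$ whenever $n_b=\infty$.

We also use the following observation. Suppose arm $\ell$ satisfies (B2) with the instance $\boldsymbol\nu'$, and let $i$ be a best arm of $\boldsymbol\nu'$. Then $\eta_\ell=\nu'_\ell\in\mathcal L$, $m(\nu_i')>m(\eta_\ell)$ and $n_i\mathrm{KL}(\eta_i,\nu_i')<1$. Hence
$$
n_i\mathrm{KL}_{\inf}(\eta_i,m(\eta_\ell))<1,\qquad\text{and}\qquad n_i=\infty\ \Rightarrow\ m(\eta_i)>m(\eta_\ell). \tag{10}
$$

*Case 1: $\boldsymbol\eta\notin\mathcal L^K$.* No arm satisfies (B1), so arm 1 satisfies (B2). Among the arms satisfying (B2), let $\ell$ maximize $m(\eta_\ell)$, and take $i$ as in (10). By maximality, $i$ does not satisfy (B2), so it satisfies (9).

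Thus $\eta_1=\nu_1$ and $m(\eta_\ell)\ge\mu_1$. By (10), $c\,\mathrm{KL}_{\inf}(\eta_i,\mu_1)<1$. So $D\ge c\,\mathrm{KL}(\eta_i,\nu_i)\ge H_i(\mu_1,c)$, contradicting (9).

*Case 2: $\boldsymbol\eta\in\mathcal L^K$.* Let $\ell$ be a best arm of $\boldsymbol\eta$, and let $u=m(\eta_\ell)$. If $\ell$ does not satisfy (B2), put $i=\ell$. Otherwise take $i$ as in (10). In both cases $i$ satisfies neither (B1) nor (B2), so it satisfies (9) for some $c$.

Consider an arm $j$ with $\mu_j>u$. It has $\eta_j\ne\nu_j$, so $n_j<\infty$ and (B2) fails. If it satisfies (B1), then
$$
n_j\mathrm{KL}(\eta_j,\nu_j)\ge\frac{\mathrm{KL}(\eta_j,\nu_j)}{\mathrm{KL}_{\inf}(\eta_j,u)}\ge\theta_j(u).
$$
Suppose some such arm fails (B1), and let $j$ be the first. It must be blocked by $\mathcal S$. But
$$
D\ge\sum_{j'<j}\theta_{j'}(u)\ge\Theta(\mu_j),
$$
which contradicts (9) for arm $j$, by (3).

So all arms with $\mu_j>u$ satisfy (B1). Arm $i$ is not among them, and therefore
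$$
\mu_i\le u,\qquad D\ge c\,\mathrm{KL}(\eta_i,\nu_i)+\Theta(u).
$$
If $u\ge\mu_1$, then (1) or (10) gives $c\,\mathrm{KL}_{\inf}(\eta_i,\mu_1)<1$, so $D\ge H_i(\mu_1,c)$.

If $u<\mu_1$, then (1) or (10) gives $c\,\mathrm{KL}_{\inf}(\eta_i,u)<1$. When $i=\ell$ we have $u=m(\eta_i)$. When $i\neq\ell$ we have $n_\ell=\infty$, so $u=\mu_\ell$ with $1<\ell<i$. Thus $(\eta_i,u)\in\mathcal A_i(c)$.

In either situation $D\ge I(\boldsymbol\nu,i,c)$, contradicting (9). $\square$

**Proof of Corollary 4.2.** By (3) and monotonicity, it suffices to rule out $\sup_cI(\boldsymbol\nu,i,c)<s<\Theta(\mu_i)$. In that case, for each integer $c\ge1$ there are $\eta^c\in\mathcal P$ and $u^c\in[\mu_i,\mu_1]$ with
$$
c\,\mathrm{KL}(\eta^c,\nu_i)+\Theta(u^c)<s,\qquad\mathrm{KL}_{\inf}(\eta^c,u^c)<1/c .
$$
Pinsker's inequality gives $\eta^c\to\nu_i$. Lower semicontinuity and positivity of $\mathrm{KL}_{\inf}$ then force $u^c\to\mu_i$.

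Fix $v\in(\mu_i,\mu_{i-1})$ and $j<i$. By (1), for $u\in[\mu_i,v]$,
$$
\frac1{\theta_j(u)}=\sup\Big\{\frac{\mathrm{KL}_{\inf}(\eta,u)}{\mathrm{KL}(\eta,\nu_j)}:\eta\in\mathcal L,\ m(\eta)\le v,\ \mathrm{KL}(\eta,\nu_j)<\infty\Big\},
$$
with $\sup\emptyset=0$. The denominators are bounded away from $0$ by compactness and (F1). The numerators are equicontinuous in $u$ by (4). Hence $\Theta(u^c)\to\Theta(\mu_i)>s$, a contradiction. $\square$

### A.5 Proofs of Theorem 5.1 and Corollary 5.3

For a standard class, $\nu\in\mathcal L$ and $x\ge0$,
$$
\mathbb P\big(\exists k:\ k\,\mathrm{KL}^{\ge}_{\inf}(\hat\nu_k,m(\nu))-g(k)\ge x\big)\le e^{-x}.
$$
For $\mathcal L_{B,\varepsilon}$ this is Proposition 5 of Agrawal et al. (2021). For $\mathcal X$ an interval, see Panda and Agrawal (2026, Appendix A.1). A general $\mathcal X$ reduces to its convex hull: moving the mass of $\kappa$ outside $\mathcal X$ to $\max\mathcal X$ neither lowers its mean nor increases $\mathrm{KL}(\hat\nu_k,\kappa)$.

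Consequently, the events $G_b=\{\exists k:U_b(k)<\mu_b\}$ satisfy $\mathbb P_{\boldsymbol\nu}(G_b)\le1/T$. Each depends only on the rewards of arm $b$.

Fix a level $v$ and $0<c''<c'$, and let $k=\lfloor c'L\rfloor$. For large $T$, the inequality $U_a(k)\ge v$ implies that $\hat\nu_{a,k}$ lies in the closed set $\Gamma=\{\eta:\mathrm{KL}_{\inf}^{\ge}(\eta,v)\le1/c''\}$. By (F4),
$$
\liminf_{T\to\infty}\frac{-\log\mathbb P_{\boldsymbol\nu}(U_a(k)\ge v)}{L}\ge c'\inf_{\eta\in\Gamma}\mathrm{KL}(\eta,\nu_a). \tag{11}
$$
Moreover, if $N_a(T)>c'L$ and $G_b$ fails for some $b\ne a$, then $U_a(k)\ge\mu_b$.

**Optimality.** Take any $\boldsymbol\nu\in\mathcal L^K$ and a suboptimal arm $a$. Let $v=\mu^*$ and $c''>1/\mathrm{KL}_{\inf}(\nu_a,\mu^*)$. Then $\nu_a\notin\Gamma$. This follows from (4) if $\mu^*<\bar m$, and from $\Gamma=\{\delta_{\bar m}\}$ otherwise.

Since $\Gamma$ is closed, Pinsker's inequality shows that the infimum in (11) exceeds some $\zeta>0$. For each $c'>c''$ and all large $T$,
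$$
\mathbb P_{\boldsymbol\nu}(N_a(T)>c'L)\le T^{-1}+T^{-c'\zeta}.
$$
Use this bound at $c'$ and at a constant $C>\max\{c',1/\zeta\}$. It gives
$$
\mathbb E_{\boldsymbol\nu}[N_a(T)]\le c'L+CL\,(T^{-1}+T^{-c'\zeta})+2=c'L+o(L).
$$
Optimality follows.

**The tail.** Let $\boldsymbol\nu$ be nondegenerate with ordered means, and let $c<c''<c'$. On $\{N_i(T)>c'L\}$, either all of $G_1,\dots,G_{i-1}$ occur, or there is a first $\ell<i$ for which $G_\ell$ fails. By independence of the arms,
$$
\mathbb P_{\boldsymbol\nu}(N_i(T)>c'L)\le T^{-(i-1)}+\sum_{\ell<i}T^{-(\ell-1)}\,\mathbb P_{\boldsymbol\nu}(U_i(k)\ge\mu_\ell).
$$
For $v=\mu_\ell$, every $\eta\in\Gamma$ has $c\,\mathrm{KL}_{\inf}(\eta,\mu_\ell)<1$ by (4). So the right side of (11) is at least $H_i(\mu_\ell,c)$. Since $H_i(\mu_i,c)=0$, this proves the first inequality of the theorem. The second holds because the term $\ell=1$ is at least $I(\boldsymbol\nu,i,c)$ and the other terms are at least $1$. $\square$

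**Proof of Corollary 5.3.** For the Gaussian index, the Gaussian tail bound gives $\mathbb P_{\boldsymbol\nu}(G_b)\le\sum_{k\ge1}e^{-L-g(k)}\le1/T$. It also gives (11) with right side $(\sqrt{c'/2}\,(v-\mu_a)-1)_+^2$. For $v>\mu_a$, this is positive when $c'>2/(v-\mu_a)^2$ and tends to infinity with $c'$. The two arguments above then show that the algorithm is optimal and that $E_\pi$ is at least the stated minimum.

For the reverse inequality, note that $\theta_j(u)=1$, because $(x-\mu_j)^2/(x-u)^2\to1$ as $x\to-\infty$. In (2), take $u=\mu_\ell$ and $\eta=N(x,1)$, where $x$ decreases to $\max\{\mu_i,\mu_\ell-\sqrt{2/c}\}$. This bounds $I$ by the $\ell$-th term of the minimum for each $\ell<i$, and (3) does so for $\ell=i$. Theorem 4.1 gives $E_\pi\le I$, so all three quantities agree. $\square$

### A.6 Proof of Theorem 5.2

**Reduction to two-point laws.** Let $x_-<x_+$ be the smallest and largest points of $\mathcal X$. For $\mathcal L_{B,\varepsilon}$, let $x_\pm=\pm B^{1/(1+\varepsilon)}$. All laws on $\{x_-,x_+\}$ belong to $\mathcal L$.

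For $\kappa\in\mathcal L$, the part of $\kappa$ outside these two points has conditional mean at most $x_+$. In the moment class this holds because its conditional $(1+\varepsilon)$-th moment is at most $B$. Moving that part to $x_+$ does not lower the mean. Nor does it increase $\mathrm{KL}(\eta,\kappa)$ for any law $\eta$ on $\{x_-,x_+\}$.

Rescale the rewards so that $x_-=0$ and $x_+=1$. Write $\mathrm{kl}$ for the Bernoulli divergence, and let $\psi(u)=\mathrm{kl}(0,u)=-\log(1-u)$. We have shown that
$$
\mathrm{KL}_{\inf}(\mathrm{Ber}(x),u)=\mathrm{kl}(x,u)\qquad\text{for }x\le u<1.
$$
At a Bernoulli instance, only Bernoulli laws have finite cost in (2).

For an arm $j$ with law $\mathrm{Ber}(p)$ and $0<u<p<1$,
$$
\theta_j(u)=\psi(p)/\psi(u).
$$
To see this, let $t=\psi(p)/\psi(u)>1$. The function $x\mapsto\mathrm{kl}(x,p)-t\,\mathrm{kl}(x,u)$ is concave, vanishes at $0$ and is positive at $u$. It is therefore nonnegative on $[0,u]$, with equality at $0$.

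**The instance $\boldsymbol\lambda$.** Choose $p\in(1/2,1)$ with $\psi(p)/\psi(1/2)<1+\delta$. Let $\lambda_1=\mathrm{Ber}(1/2)$ and $\lambda_2=\mathrm{Ber}(p)$. Any further arms will have smaller means, and so do not affect (2).

By Pinsker's inequality, $c\,\mathrm{KL}_{\inf}(\mathrm{Ber}(x),p)<1$ forces $x>p-(2c)^{-1/2}$. So the first term of (2) tends to infinity with $c$. Fix $c_1$ such that this term and $c_1\mathrm{kl}(p,1/2)$ both exceed $2$.

The continuous function $u\mapsto c_1\mathrm{kl}(u,1/2)+\psi(p)/\psi(u)$ is below $1+\delta$ at $1/2$ and above $2$ at $p$. It therefore attains its minimum over $[1/2,p]$ at some $u^*<p$, and
$$
I(\boldsymbol\lambda,1,c_1)=c_1\mathrm{kl}(u^*,1/2)+\frac{\psi(p)}{\psi(u^*)}\in(1,1+\delta).
$$

**The instance $\boldsymbol\nu$.** Choose $u^*<v<y<1$ with $c_1\mathrm{kl}(u^*,y)<\delta/2$, and put $c_2=1/\psi(v)$. Let $\nu_1=\mathrm{Ber}(y)$ and $\nu_2=\mathrm{Ber}(z)$, where $z\in(0,1/2)$ is chosen next.

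Since $c_2\mathrm{kl}(0,y)>1$, the constraint $c_2\mathrm{KL}_{\inf}(\mathrm{Ber}(x),y)<1$ keeps $x$ bounded away from $0$. Hence the first term of (2) tends to infinity as $z\downarrow0$. Fix $z$ such that this term is at least $1$ and $c_2\psi(z)<\delta/2$. By (3), $I(\boldsymbol\nu,2,c_2)\ge1$.

For $b\ge3$, let $\lambda_b=\nu_b$ be Bernoulli laws with distinct means in $(0,z)$.

**The obstruction.** Consider the configuration
$$
\boldsymbol\eta=(\mathrm{Ber}(u^*),\mathrm{Ber}(0),\nu_3,\dots,\nu_K),\qquad n=(c_1,c_2,\infty,\dots,\infty).
$$
Every arm $b\ge3$ satisfies (B1). With $\beta=\psi(p)\big(1/\psi(u^*)-1/\psi(v)\big)>0$,
$$
\begin{aligned}
D(\boldsymbol\eta,n;\boldsymbol\lambda)&=c_1\mathrm{kl}(u^*,1/2)+\psi(p)/\psi(v)=I(\boldsymbol\lambda,1,c_1)-\beta,\\
D(\boldsymbol\eta,n;\boldsymbol\nu)&=c_1\mathrm{kl}(u^*,y)+c_2\psi(z)<\delta .
\end{aligned}
$$
An optimal algorithm that violated both alternatives of the theorem would meet two requirements that block arms 1 and 2 at this configuration. That contradicts Theorem 3.5. The final assertion follows by taking $\delta<\min\{1,s-1\}$. $\square$

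## B Relevant Literature

The expected-regret benchmark is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996), and Lemma A.1 is a form of their change of measure. The index policies in Section 5 go back to Cappé et al. (2013) and Agrawal et al. (2021). The question of which reward classes admit an optimal algorithm is studied in arXiv:2612.15875. Our results concern the tails that such algorithms can have.

The closest work on tails is that of Fan and Glynn (2024) and Panda and Agrawal (2026). The ratio defining $\theta_j$, its Bernoulli and Gaussian values, and discrimination equivalence are due to Fan and Glynn. They also use the concentration of optimal pull counts that appears in Appendix A.3. Multiplying independent underestimation probabilities, as in Appendix A.5, follows Panda and Agrawal's proof of the exponent $i-1$. Both papers study thresholds of at least $\log^{1+\gamma}T$.

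Audibert et al. (2009) and Salomon and Audibert (2011) showed that knowing the horizon improves the concentration of regret. Simchi-Levi et al. (2023) determined trade-offs between expected regret and tail decay up to constant factors in the exponent. Lee and Oh (2026) proved bounds that hold at all confidence levels simultaneously. Gupta et al. (2026) obtained an exact exponent for linear deviations on a Gaussian instance. Theorems 3.2 and 3.5 differ in giving exact conditions for exponents that may vary with the instance, the arm and the threshold.

The fixed-sample ingredient is classical. Tests based on the divergence of the empirical law are due to Hoeffding (1965), and Zeitouni and Gutman (1991) extended them to general alphabets. Tuncel (2005) characterized the attainable error exponents for several hypotheses by a covering condition of the same form as Theorem 3.2(ii). What we add is the two-way reduction between such tests and the tails of adaptive pull counts, and the incorporation of Lai–Robbins optimality into that reduction.
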